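# METRIC ENTROPY AND CUMULATIVE RELATIVE ENTROPY RISK WHEN THE MODEL IS WRONG

Claude

*Autonomous unpublished manuscript*

Let $\{p_\theta:\theta\in\Theta\}$ be a family of probability densities, uniformly bounded above and away from zero. Nature selects a distribution $P$ that need not belong to the family, and a statistician predicts $n$ independent observations from $P$, one after another, under logarithmic loss. The risk is the expected total loss in excess of that of the best $p_\theta$. When $P$ belongs to the family, Hellinger metric entropy of order $\varepsilon^{-\alpha}$ is known to give a minimax risk of order $n^{\alpha/(\alpha+2)}$.

For every such family we determine the minimax risk, up to constants, when the density of $P$ may differ from a member of the family by a fixed finite relative error. The formula combines metric entropy with a Laplace transform of inner products between pairs of perturbations. If the Hellinger and $L_1$ entropies both have order $\varepsilon^{-\alpha}$, two critical exponents appear. For $\alpha<2$ a wrong model never changes the rate. For $\alpha>4$ it always does. For $\alpha>2$ the entropy no longer determines the rate, and we find the exact range of possible exponents. For bounded densities of Hölder smoothness $s$ on $[0,1]^d$, with no assumption on $P$, the minimax risk has order $n^{d/(2s+d)}$ if $s>d/4$ and $n^{(d-2s)/(d-s)}$ if $s<d/4$. When $s<d/2$, every Bayes strategy with a prior on this family misses the minimax rate by a power of $n$.

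*Key words and phrases.* Misspecification, relative entropy, metric entropy, mutual information, minimax risk, density estimation, goodness of fit.

## 1. Introduction

A statistician who predicts with the help of a model pays a price for not knowing which of its distributions is best. In data compression this price is the redundancy, in gambling it is a loss of log wealth, and in learning theory it is the area under the learning curve. Haussler and Opper [9] showed that, under a mild boundedness condition, its growth rate can be read off from the metric entropy of the model in Hellinger distance. Their result assumes that the model contains the true distribution. Among their directions for further work is the case of a true distribution that is only close to the model. We study the minimax form of that question.

Two effects compete when the model is wrong. Members of the model that are $\varepsilon$ apart can now differ in expected loss by order $\varepsilon$ instead of $\varepsilon^2$, so fine details of the model matter more. On the other hand, a statistician who notices that the model is wrong can profit by predicting outside it. Nature must therefore look for perturbations that reward some member of the model and are also hard to notice.

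For models whose densities are bounded above and away from zero, and for perturbations of bounded relative size, we express this balance by a formula that is accurate up to constants (Theorem 1). We then ask how much metric entropy alone can say. If the Hellinger and $L_1$ entropies have order $\varepsilon^{-\alpha}$, the possible growth exponents of the minimax risk are as follows (Theorem 2).

| Entropy exponent | Correct model | Wrong model |
|---|---|---|
| $0<\alpha\le2$ | $\frac{\alpha}{\alpha+2}$ | $\frac{\alpha}{\alpha+2}$ |
| $2<\alpha\le4$ | $\frac{\alpha}{\alpha+2}$ | any value in $\left[\frac{\alpha}{\alpha+2},\frac{\alpha-1}{\alpha}\right]$ |
| $\alpha>4$ | $\frac{\alpha}{\alpha+2}$ | any value in $\left[\frac{\alpha-2}{\alpha-1},\frac{\alpha-1}{\alpha}\right]$ |

The classical Hölder families lie at the lower end of these ranges, even when the true distribution is arbitrary (Theorem 3). For them, a wrong model is harmless down to smoothness $d/4$, although strategies that predict inside the model already fail below $d/2$.

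Sections 2 and 3 set up the problem and review earlier work. Section 4 contains the general formula and Section 5 the entropy bounds. Examples follow in Section 6 and open questions in Section 7.

## 2. Definitions, notation and assumptions

Let $\lambda$ be a Borel probability measure on a complete separable metric space $Y$. Each $\theta\in\Theta$ indexes a distribution $P_\theta$ with density $p_\theta$ with respect to $\lambda$. We assume throughout that, for some finite $B$,
$$1/B\le p_\theta(y)\le B\qquad\text{for all }\theta\text{ and }y.\tag{1}$$

Write $h(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L_2(\lambda)}$ for the Hellinger distance. The metric entropy $\mathcal K_\varepsilon$ is the logarithm of the largest cardinality of a subset of $\Theta$ whose Hellinger distances all exceed $\varepsilon$. When it is finite, such a largest subset is an $\varepsilon$-cover. The entropy $\mathcal K^1_\varepsilon$ is defined in the same way from the $L_1(\lambda)$ distance.

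We often fix a *center* $\theta_0\in\Theta$ and abbreviate its distribution and density to $P_0$ and $p_0$. Then $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P_0)$, and
$$t_\theta=p_\theta/p_0-1.$$
Note that $\int t_\theta\,dP_0=0$. By (1), any three members of $\Theta$ satisfy
$$\int\frac{(p_\theta-p_{\theta'})^2}{p_{\theta''}}\,d\lambda\le4B^2h^2(\theta,\theta').\tag{2}$$
In particular, $\|t_\theta-t_{\theta'}\|\le2B\,h(\theta,\theta')$.

Relative entropy is denoted by $D_{KL}$ and mutual information by $I$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote relations that hold up to constant factors for large $n$ or small $\varepsilon$. These factors may depend on the family and on the number $\delta$ introduced next.

## 3. The problem: the prediction game with a wrong model

For $0\le\delta<\infty$, let $\Theta_\delta$ be the set of distributions $P$ such that $|dP/dP_\theta-1|\le\delta$ for some $\theta\in\Theta$. Let $\Theta_\infty$ be the set of all distributions on $Y$. Nature chooses $P\in\Theta_\delta$ and draws $Y_1,\dots,Y_n$ independently from it.

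Before each observation the statistician announces a predictive density. The product of these densities is a density $q$ on $Y^n$, which we call the strategy. We take $q$ to be bounded above and away from zero, so that all expectations exist. The lower bounds do not need this convention. The *minimax risk* is
$$R_n(\delta)=\inf_q\ \sup_{P\in\Theta_\delta}\ \sup_{\theta\in\Theta}\int\log\frac{p_\theta^n}{q}\,dP^n,$$
where $p_\theta^n$ is the product density. For finite $\delta$, the innermost supremum equals
$$D_{KL}(P^n\|Q)-n\inf_\theta D_{KL}(P\|P_\theta),$$
where $Q$ has density $q$. Clearly $R_n(\delta)$ is nondecreasing in $\delta$, and $0\le R_n(\delta)\le n\log B$.

The case $\delta=0$ is the game of [9]. Lemma 7 of that paper, applied to finite separated sets, gives
$$R_n(0)\ge\min\{\mathcal K_\varepsilon,\ n\varepsilon^2/2\}-\log2\qquad\text{for all }\varepsilon>0.\tag{3}$$
Together with the upper bound in the same lemma, this determines $R_n(0)$ up to constants as $\inf_\varepsilon\{\mathcal K_\varepsilon+n\varepsilon^2\}$. Related results for instantaneous risk are due to Yang and Barron [20].

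The case $\delta=\infty$ was studied by Feder and Polyanskiy [8]. They evaluated it to within $o(1)$ for Gaussian location families, and bounded it in general by the risks of enlarged, correctly specified models. See also Vituri and Feder [19].

Bounds that hold for every data sequence apply to our game as well. For sup-norm entropy of order $\varepsilon^{-\alpha}$ with $\alpha<2$, they give the rate $n^{\alpha/(\alpha+2)}$ (Opper and Haussler [15], Cesa-Bianchi and Lugosi [3]). For $\alpha>2$, chaining leads to the exponent $1-1/\alpha$ (Rakhlin and Sridharan [17]). For individual sequences and Gaussian models, Mourtada [14] found a two-sided formula that combines metric entropy with local Gaussian width. Theorem 1 has the same shape, with a different local term.

The closest work on rates is that of Rakhlin, Sridharan and Tsybakov [18] on misspecified regression with squared loss. They obtained instantaneous rates $n^{-2/(\alpha+2)}$ for $\alpha<2$ and $n^{-1/\alpha}$ for $\alpha>2$, and a lower bound of order $n^{-1/(\alpha-1)}$ for a particular class. Thus the exponents in our table have been met before. The new results here are the formula for every family satisfying (1), the validity of the lower exponent for every such family with the stated entropies, and its attainment by Hölder families when $\alpha>2$.

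## 4. Bounds on the minimax risk for a general family

Fix a center $\theta_0$ and a radius $\varepsilon$. For a bounded function $m$ with $\int m\,dP_0=0$, put
$$S(m)=\sup\{\langle m,t_\theta\rangle:\ h(\theta,\theta_0)\le\varepsilon\}\ \ge0.$$
Call $m$ a *perturbation* if also $|m|\le1$. For a finitely supported prior $\pi$ on perturbations, define
$$\mathcal E_n(\pi)=\log\iint e^{n\langle m,m'\rangle}\,d\pi(m)\,d\pi(m').$$
By Jensen's inequality, $\mathcal E_n(\pi)\ge n\|\int m\,d\pi\|^2\ge0$. Finally, let
$$W_n(\varepsilon)=\sup_{\theta_0}\ \sup_\pi\left\{n\int S(m)\,d\pi(m)-\mathcal E_n(\pi)\right\}.$$
When the true distribution is $(1+m)P_0$, the first term measures what the best nearby member of the model gains over $P_0$. The second measures what the statistician can gain by noticing the perturbation. The choice $m=0$ shows that $W_n(\varepsilon)\ge0$.

The main theorem says that $W_n(\varepsilon)$ takes the place of $n\varepsilon^2$ when the model is wrong.

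**THEOREM 1.** *Assume* (1) *and let $\Psi_n=\inf_{\varepsilon>0}\{\mathcal K_\varepsilon+W_n(\varepsilon)\}$. For every $0<\delta<\infty$ and $n\ge1$,*
$$\frac{\min\{\delta,1\}}{18B^2}\,\Psi_n-1\ \le\ R_n(\delta)\ \le\ 32(1+\delta)B^2\,\Psi_n+3.$$

In particular, $1+R_n(\delta)$ has the same order for all finite $\delta>0$. A fixed small error in the model is as harmful to the rate as a fixed large one.

The proof uses one lemma for each direction. We write $\delta'=\min\{\delta,1\}$.

**LEMMA 1.** *Let $(\theta,m)$ be a random pair with finitely many values, where $h(\theta,\theta_0)\le\varepsilon$ and $m$ is a perturbation with $|m|\le\delta'$. Let $M$ be the average of the product distributions $((1+m)P_0)^n$. Then*
$$R_n(\delta)\ge nE\langle m,t_\theta\rangle-8B^2n\varepsilon^2-D_{KL}(M\|P_0^n).$$
*Moreover, $D_{KL}(M\|P_0^n)\le\mathcal E_n(\pi)$, where $\pi$ is the law of $m$.*

PROOF. The distribution $P=(1+m)P_0$ belongs to $\Theta_\delta$. From $\log(1+t)\ge t-t^2/(1+t)$, the bound $1+m\le2$ and (2), we get
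$$\int\log\frac{p_\theta}{p_0}\,dP\ge\langle m,t_\theta\rangle-8B^2h^2(\theta,\theta_0).\tag{4}$$
Every strategy satisfies $\int\log(q/p_0^n)\,dM\le D_{KL}(M\|P_0^n)$. Averaging its risk over $(\theta,m)$ proves the first claim. For the second, Jensen's inequality gives
$$D_{KL}(M\|P_0^n)\le\log\int\Big(\frac{dM}{dP_0^n}\Big)^2dP_0^n=\log\iint(1+\langle m,m'\rangle)^n\,d\pi\,d\pi\le\mathcal E_n(\pi).\qquad\square$$

The last computation is the second moment method of minimax testing [10]. The next lemma runs in the opposite direction. It is a sampling analogue of a comparison for Gaussian shifts in [1], Theorem 2. Its proof, given in the Appendix, rests on a reverse hypercontractive inequality of the kind introduced by Borell [2] and developed by Mossel, Oleszkiewicz and Sen [13].

**LEMMA 2.** *Let $\mathcal A$ be a nonempty set of distributions with $dP/dP_0\le\Lambda$. Put $m_P=dP/dP_0-1$, $\rho=1/(1+\sqrt\Lambda)$ and*
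$$V=\inf_\pi\iint\big(1+\rho^2\langle m_P,m_{P'}\rangle\big)^n\,d\pi(P)\,d\pi(P'),$$
*where $\pi$ ranges over finitely supported priors on $\mathcal A$. Then $V\ge1$, and there is a function $g$ on $Y^n$, bounded above and away from zero, such that*
$$\int g\,dP_0^n=1\qquad\text{and}\qquad\int\log g\,dP^n\ge\log V\quad\text{for all }P\in\mathcal A.$$

PROOF OF THEOREM 1. We start with the lower bound. Write $R=R_n(\delta)$, and take any center and any prior $\pi$ on perturbations. Multiplying all perturbations by $\delta'$ gives a prior $\pi'$ with
$$\mathcal E_n(\pi')\le\delta'^2\mathcal E_n(\pi)\le\delta'\mathcal E_n(\pi),$$
by Jensen's inequality. Apply Lemma 1 to $\pi'$, pairing each $m$ with a $\theta$ that nearly attains $S(m)$. This yields
$$R\ge\delta'W_n(\varepsilon)-8B^2n\varepsilon^2.$$
Now choose $\varepsilon$ so that $n\varepsilon^2=2(R+1)$. Then (3) forces $\mathcal K_\varepsilon\le R+\log2$. Adding the two estimates gives $\Psi_n\le18B^2(R+1)/\delta'$.

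For the upper bound, fix $\varepsilon$ with $\mathcal K_\varepsilon<\infty$ and fix a center. Write $W=W_n(\varepsilon)$. Every $P\in\Theta_\delta$ has $dP/dP_0\le\Lambda=(1+\delta)B^2$. Let $\rho$ be as in Lemma 2 and set $c=\rho^2/4$. Since $\rho^2\le1/\Lambda$, each $cm_P$ is a perturbation. For integers $u\ge1$, let
$$\mathcal A_u=\{P\in\Theta_\delta:\ nS(m_P)\ge u\}.$$

Let $\pi$ be a finitely supported prior on $\mathcal A_u$, and abbreviate $K=\langle m_P,m_{P'}\rangle$. The definition of $W$ and Jensen's inequality give
$$cu-W\le\log\iint e^{nc^2K}\,d\pi\,d\pi\le\frac c2\log\iint e^{n\rho^2K/2}\,d\pi\,d\pi.$$
We have $|\rho^2K|\le1$, and $e^{nx/2}\le1+(1+x)^n$ for $|x|\le1$. Hence the number $V_u$ attached to $\mathcal A_u$ by Lemma 2 satisfies
$$2u-2W/c\le\log(1+V_u)\le\log V_u+\log2.$$

Let $g_u$ be the function supplied by that lemma, with $g_u=1$ if $u=0$ or if $\mathcal A_u$ is empty. Only finitely many $\mathcal A_u$ are nonempty. Set $g=\sum_{u\ge0}2^{-u-1}g_u$. For $P\in\Theta_\delta$ and $u=\lfloor nS(m_P)\rfloor$,
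$$\int\log g\,dP^n\ge2u-\frac{2W}c-(u+2)\log2\ge nS(m_P)-\frac{2W}c-3.\tag{5}$$

Let $q$ be the uniform average of the densities $p_0^ng$ as the center runs through an $\varepsilon$-cover of size $e^{\mathcal K_\varepsilon}$. Given $\theta$, choose a center within distance $\varepsilon$ of it. Then
$$\int\log\frac{p_\theta}{p_0}\,dP\le\int t_\theta\,dP=\langle m_P,t_\theta\rangle\le S(m_P).$$
By (5), the risk of $q$ is at most $\mathcal K_\varepsilon+2W/c+3$. Since $2/c=8(1+\sqrt\Lambda)^2\le32\Lambda$, the proof is complete. $\square$

## 5. Bounds on the minimax risk using metric entropy

We now consider families for which, for some $\alpha>0$,
$$\mathcal K_\varepsilon\asymp\mathcal K^1_\varepsilon\asymp\varepsilon^{-\alpha}.\tag{6}$$
For these, $R_n(0)\asymp n^{\alpha/(\alpha+2)}$ by [9]. For $\alpha>2$, define
$$\gamma(\alpha)=\max\left\{\frac{\alpha}{\alpha+2},\ \frac{\alpha-2}{\alpha-1}\right\}.$$
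The second term is the larger exactly when $\alpha>4$.

**THEOREM 2.** *Let $0<\delta<\infty$.*

1. *If* (1) *and* (6) *hold with $\alpha<2$, then $R_n(\delta)\asymp n^{\alpha/(\alpha+2)}$. If they hold with $\alpha=2$, then $\sqrt n\lesssim R_n(\delta)\lesssim\sqrt n\log n$.*

2. *If* (1) *and* (6) *hold with $\alpha>2$, then*
$$n^{\gamma(\alpha)}\lesssim R_n(\delta)\lesssim n^{1-1/\alpha}.$$

3. *For each $\alpha>2$ and each $\gamma\in[\gamma(\alpha),1-1/\alpha]$, some family satisfying* (1) *and* (6) *has $R_n(\delta)\asymp n^\gamma$. In the single case $\alpha=4$, $\gamma=2/3$, this is asserted only up to a factor $(\log n)^{4/3}$.*

Part 3 is proved by the examples of Section 6. The upper bounds come from Dudley's chaining argument [7].

**LEMMA 3.** *Let $\varepsilon_j=2^{-j}\varepsilon$. For every integer $J\ge1$,*
$$W_n(\varepsilon)\le9B^2n\varepsilon^2+2Bn\varepsilon_J+12B\sqrt n\sum_{j=1}^J\varepsilon_j\sqrt{\mathcal K_{\varepsilon_j}}.$$

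PROOF. We may assume that $\mathcal K_{\varepsilon_J}$ is finite. Fix a center and a prior $\pi$, and write $\mathcal E=\mathcal E_n(\pi)$. The kernel $e^{n\langle\cdot,\cdot\rangle}$ is positive semidefinite, so the Cauchy–Schwarz inequality gives
$$\int e^{n\langle m,v\rangle}\,d\pi(m)\le\exp\big(\mathcal E/2+n\|v\|^2/2\big).$$
For $v_1,\dots,v_N$ of norm at most $b$, Jensen's inequality then yields
$$\int\max_in\langle m,v_i\rangle\,d\pi\le\inf_{z>0}\frac{\log N+\mathcal E/2+nz^2b^2/2}{z}=b\sqrt{n(2\log N+\mathcal E)}.\tag{7}$$

Given $\theta$ within $\varepsilon$ of $\theta_0$, let $\theta_j$, for $j\ge1$, be its nearest point in a fixed largest $\varepsilon_j$-separated set. The increment $t_{\theta_j}-t_{\theta_{j-1}}$ takes at most $\exp(2\mathcal K_{\varepsilon_j})$ values and has norm at most $6B\varepsilon_j$. The remainder satisfies $\langle m,t_\theta-t_{\theta_J}\rangle\le2B\varepsilon_J$. Summing (7) over $j$,
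$$n\int S\,d\pi\le2Bn\varepsilon_J+12B\sqrt n\sum_{j=1}^J\varepsilon_j\sqrt{\mathcal K_{\varepsilon_j}}+6B\varepsilon\sqrt{n\mathcal E}.$$
The last term is at most $\mathcal E+9B^2n\varepsilon^2$. $\square$

For the lower bound we must find perturbations that are hard to notice, knowing only that the model is large. We magnify a local packing until its members are far apart, and then condition on a number of auxiliary observations chosen where the learning curve is nearly flat. The use of conditioning to remove correlations is known as pinning; see Montanari [12] and Raghavendra and Tan [16].

**LEMMA 4.** *Suppose that $\theta_1,\dots,\theta_N$ lie within Hellinger distance $A\varepsilon$ of $\theta_0$, and that their densities are at least $\varepsilon$ apart in $L_1(\lambda)$. If $J$ is a positive integer with $\log N\ge2Jn$, then*
$$R_n(\delta)\ge\frac{\delta'n\varepsilon}{256A^2B^2}-8A^2B^2n\varepsilon^2-\frac nJ.$$

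PROOF. Write $t_i=t_{\theta_i}$ and $\tau=4A^2B^2\varepsilon$, so that $\|t_i\|^2\le\tau\varepsilon$ by (2). Let $\sigma_i$ be $t_i/\tau$ truncated to $[-1,1]$. Since $(|t|-\tau)_+\le t^2/(4\tau)$, the function $\tau\sigma_i$ is within $\varepsilon/4$ of $t_i$ in $L_1(P_0)$. The $t_i$ are at least $\varepsilon$ apart in that norm, so $\|\sigma_i-\sigma_j\|\ge\varepsilon/(2\tau)$ for $i\ne j$. Truncation is nondecreasing and 1-Lipschitz. Therefore
$$\langle\sigma_i-\sigma_j,\ t_i-t_j\rangle\ge\tau\|\sigma_i-\sigma_j\|^2\ge\frac{\varepsilon}{16A^2B^2}\qquad(i\ne j).\tag{8}$$

Put $v_i=\frac12(\sigma_i-\int\sigma_i\,dP_0)$ and $Q_i=(1+v_i)P_0$. Then $|v_i|\le1$ and $D_{KL}(Q_i\|P_0)\le1$. Let $Z$ be uniform on $\{1,\dots,N\}$. Given $Z$, let $X_1,X_2,\dots$ be independent with law $Q_Z$, and write $X^k$ for the first $k$ of them. Define
$$\iota_k=I(Z;X_{k+1}\mid X^k)=I(Z;X_1)-I(X^k;X_{k+1}).$$
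This sequence lies in $[0,1]$ and is nonincreasing by exchangeability. Hence some $k\in\{0,n,\dots,(J-1)n\}$ has $\iota_k-\iota_{k+n}\le1/J$. Fix this $k$.

Given $X^k$, let $\bar Q=(1+\bar v)P_0$ be the posterior mean of $Q_Z$, and let $G$ be the conditional law of the next $n$ observations. The posterior average of $D_{KL}(Q_Z^n\|\bar Q^n)$ equals that of $D_{KL}(Q_Z^n\|G)$ plus $D_{KL}(G\|\bar Q^n)$. Taking expectations and using the chain rule,
$$E\,D_{KL}(G\|\bar Q^n)=n\iota_k-\sum_{j=0}^{n-1}\iota_{k+j}\le\frac nJ.\tag{9}$$

Consider the channel that keeps an observation with probability $\delta'/2$ and otherwise replaces it by a draw from
$$\frac{P_0-(\delta'/2)\bar Q}{1-\delta'/2}.$$
This is a distribution because $\bar Q\le2P_0$. The channel sends $\bar Q$ to $P_0$, and sends $Q_i$ to $(1+m_i)P_0$ with
$$m_i=\tfrac{\delta'}2(v_i-\bar v),\qquad|m_i|\le\delta'.$$

For each value of $X^k$, apply Lemma 1 to $(\theta_Z,m_Z)$ under the posterior law of $Z$. By data processing, the relative entropy in that lemma is at most $D_{KL}(G\|\bar Q^n)$. Averaging over $X^k$ and using (9),
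$$R_n(\delta)\ge nE\langle m_Z,t_Z\rangle-8A^2B^2n\varepsilon^2-n/J.$$

To bound the first term, let $Z'$ be a second, conditionally independent draw from the posterior. Since $I(Z;X^k)\le k$, Fano's inequality [5] gives
$$\Pr(Z'\ne Z)\ge1-\frac{k+\log2}{\log N}\ge\frac12.$$
Each $t_i$ has mean zero under $P_0$, so (8) yields
$$E\langle m_Z,t_Z\rangle=\frac{\delta'}8E\langle\sigma_Z-\sigma_{Z'},\ t_Z-t_{Z'}\rangle\ge\frac{\delta'\varepsilon}{256A^2B^2}.\qquad\square$$

PROOF OF THEOREM 2, PARTS 1 AND 2. In Lemma 3 take $\varepsilon=n^{-1/(\alpha+2)}$ and $\varepsilon_J\asymp n^{-1/\alpha}$. The terms of the sum are of order $\varepsilon_j^{1-\alpha/2}$. The first dominates if $\alpha<2$ and the last if $\alpha>2$. If $\alpha=2$, there are $O(\log n)$ bounded terms. Theorem 1 now gives the upper bounds.

The bound $R_n(\delta)\gtrsim n^{\alpha/(\alpha+2)}$ follows from (3). For the other lower bound we extract a local packing as in [20]. Suppose that $\mathcal K^1_\varepsilon\ge c_1\varepsilon^{-\alpha}$ and $\mathcal K_\varepsilon\le c_2\varepsilon^{-\alpha}$ for small $\varepsilon$, and fix $A$ with $c_2A^{-\alpha}\le c_1/2$. Cover $\Theta$ by $\exp(\mathcal K_{A\varepsilon})$ Hellinger balls of radius $A\varepsilon$. One of them contains $N$ points of a largest $L_1$ packing, where $\log N\ge c_1\varepsilon^{-\alpha}/2$.

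Take
$$J=\left\lceil\frac{512A^2B^2}{\delta'\varepsilon}\right\rceil,\qquad\varepsilon=c_3n^{-1/(\alpha-1)}.$$
If $c_3$ is small enough, then $\log N\ge2Jn$. Lemma 4 gives $R_n(\delta)\gtrsim n\varepsilon\asymp n^{(\alpha-2)/(\alpha-1)}$. $\square$

The assumption on $L_1$ entropy is needed for this lower bound. Suppose, for instance, that all the densities take only the values $1/2$ and $3/2$. Then their $L_1$ distance is a constant multiple of $h^2$, so $W_n(\varepsilon)=O(n\varepsilon^2)$. By Theorem 1 and (3), $1+R_n(\delta)\asymp1+R_n(0)$ for finite $\delta$, whatever the Hellinger entropy.

## 6. Examples

**6.1. Smooth densities.** Let $Y=[0,1]^d$ with Lebesgue measure. Fix $s>0$, and let $\ell$ be the largest integer less than $s$. The Hölder norm of a function is the largest of the sup-norms of its derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of its derivatives of order $\ell$.

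For fixed $B>1$ and $L>1$, let $\Theta$ consist of all densities that satisfy (1) and have Hölder norm at most $L$. Its entropy has order $\varepsilon^{-d/s}$ both in sup-norm and in $L_1$ (Kolmogorov and Tikhomirov [11], Clements [4]). Thus (6) holds with $\alpha=d/s$.

**THEOREM 3.** *For this family and every $0<\delta\le\infty$, the following hold.*

1. *The minimax risk satisfies*
$$R_n(\delta)\asymp\begin{cases}n^{d/(2s+d)},&s>d/4,\\ n^{(d-2s)/(d-s)},&s<d/4.\end{cases}$$
*If $s=d/4$, then $n^{2/3}\lesssim R_n(\delta)\lesssim n^{2/3}(\log n)^{4/3}$.*

2. *Every strategy whose predictive densities all belong to $\Theta$ has worst-case risk $\gtrsim n^{1-s/d}$ over $\Theta_\delta$.*

Since $\Theta$ is closed and convex, part 2 covers the Bayes strategy of every prior on $\Theta$. Such strategies attain the minimax value when $\delta=0$ ([9], Theorem 1). When $\delta>0$ and $s<d/2$, they all lose a power of $n$.

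Lemma 2 is not available for $\delta=\infty$. In its place we use a theorem of Diakonikolas, Gouleakis, Peebles and Price [6]. It states that a known distribution on $k$ symbols can be tested against all distributions at $L_1$ distance at least $a$, with both error probabilities at most $e^{-x}$, from $O((\sqrt{kx}+x)/a^2)$ observations. Thus there is an absolute constant $C_0\ge2$ such that, for $x\ge1$, a sample of size $n$ suffices whenever
$$a\ge\eta(k,x):=C_0\left(\sqrt{x/n}+(kx/n^2)^{1/4}\right).\tag{10}$$

PROOF OF THEOREM 3. The lower bounds in part 1 follow from Theorem 2. We prove the upper bounds for $\delta=\infty$ and $n\ge2$. Below, $C$ denotes constants that depend only on $d,s,B,L$.

Put $\varepsilon=n^{-1/(\alpha+2)}$ and $\Gamma=n\varepsilon^2=\varepsilon^{-\alpha}$. Cover $\Theta$ by at most $e^{C\Gamma}$ sup-norm balls of radius $\varepsilon$ with centers in $\Theta$, and fix one center. For $\theta$ in its ball, $t_\theta$ has Hölder norm at most $C$ and sup-norm at most $B\varepsilon$.

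Choose $j_0\ge0$ with $2^{-j_0s}\asymp\varepsilon$. Approximate $t_\theta$ by Taylor polynomials of degree $\ell$ on the dyadic cubes of side $2^{-j}$. The error is at most $C2^{-js}$. Taking successive differences gives
$$t_\theta=\sum_{j\ge j_0}w_j,\qquad\|w_j\|_\infty\le C2^{-js},$$
where $w_j$ is a polynomial of degree at most $\ell$ on each cube of level $j$.

The tensor product Bernstein polynomials of degree $\ell$ on these cubes form a nonnegative partition of unity $\psi_{j,1},\dots,\psi_{j,k_j}$, where $k_j=(\ell+1)^d2^{jd}$. By equivalence of norms on a fixed space of polynomials, the coefficients of $w_j$ in this basis are at most $C2^{-js}$ in absolute value.

For any distribution $P$, let $P^{(j)}$ be the distribution on $k_j$ symbols with masses $\int\psi_{j,i}\,dP$. An observation $y$ from $P$ is turned into one from $P^{(j)}$ by reporting $i$ with probability $\psi_{j,i}(y)$. Let $a_j\le2$ be the $L_1$ distance between $P^{(j)}$ and $P_0^{(j)}$. Then
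$$\int\log\frac{p_\theta}{p_0}\,dP\le\int t_\theta\,d(P-P_0)\le C\sum_{j\ge j_0}2^{-js}a_j.\tag{11}$$

Consider the pairs of integers $j\ge j_0$, $x\ge1$ with $\eta(k_j,x)\le2$. They satisfy $x\le n$ and $k_j\le n^2$, so there are at most $n^3$ of them. For each pair, let $\varphi_{j,x}(y^n)$ be the probability that the test in (10) rejects $P_0^{(j)}$. Define
$$g=\frac12+\frac1{2n^3}\sum_{j,x}e^x\varphi_{j,x}.$$
Then $\int g\,dP_0^n\le1$.

Given $P$, let $x$ now denote the least positive integer such that $a_j<\eta(k_j,x)$ for all $j\ge j_0$. If $x\ge2$, some $j$ has $a_j\ge\eta(k_j,x-1)$. By Markov's inequality, $\varphi_{j,x-1}\ge1/2$ with $P^n$-probability at least $1-2/e>1/4$. On that event $2g\ge e^{x-1}/(2n^3)$, and $2g\ge1$ always. Consequently
$$\int\log g\,dP^n\ge x/4-C\log n.\tag{12}$$
This also holds if $x=1$.

On the other hand, (11) and the definition of $x$ give
$$n\int\log\frac{p_\theta}{p_0}\,dP\le C\sqrt{\Gamma x}+U,\qquad U=Cn\sum_{j\ge j_0}2^{-js}\min\left\{1,\Big(\frac{2^{jd}x}{n^2}\Big)^{1/4}\right\}.\tag{13}$$
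The first term is at most $x/8+C\Gamma$. We bound $U$ in three cases, each time finishing with Young's inequality.

If $s>d/4$, we bound the minimum by its second entry. The resulting series is dominated by its first term, so
$$U\le C\Gamma^{3/4}x^{1/4}\le x/8+C\Gamma.$$
If $s<d/4$, the terms, extended to all integers $j$, rise geometrically until $2^{jd}\asymp n^2/x$ and then fall geometrically. Hence
$$U\le Cn^{1-2/\alpha}x^{1/\alpha}\le x/8+Cn^{(\alpha-2)/(\alpha-1)}.$$
If $s=d/4$, each of the $O(\log n)$ levels with $2^{jd}\le n^2$ contributes at most $C\sqrt n\,x^{1/4}$, and the others contribute $O(\sqrt n)$ in total. Hence
$$U\le C\sqrt n\,x^{1/4}\log n\le x/8+Cn^{2/3}(\log n)^{4/3}.$$

Let $q$ be the average of $p_0^ng$ over the centers, normalized to be a density. Normalizing can only increase it. Its risk is at most $C\Gamma$, plus the right side of (13), minus the right side of (12). The terms in $x$ cancel, and part 1 follows.

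For part 2, choose a smooth nonzero function $\phi$ with $|\phi|\le1$, supported in the interior of the unit cube and orthogonal to all polynomials of degree at most $\ell$. Divide $Y$ into $N^d$ equal cubes, and let $\phi_i$ be $\phi$ rescaled to the $i$th cube. Put $\Phi=\sum_i\xi_i\phi_i$, where the $\xi_i$ are independent uniform signs.

Nature uses $P=(1+\delta'\Phi)\lambda$, which lies in $\Theta_\delta$. For a small constant $c$, the density $p_\theta=1+cN^{-s}\Phi$ belongs to $\Theta$. By (4), with the uniform density as center, there is a constant $c'>0$ such that $\int\log p_\theta\,dP\ge c'N^{-s}$ for large $N$.

If $\hat p\in\Theta$ is based on fewer than $n$ observations, then
$$\int\log\hat p\,dP\le\int(\hat p-1)\,dP=\delta'\sum_i\xi_i\int\hat p\,\phi_i\,d\lambda.$$
Each integral on the right is $O(N^{-s-d})$ by Taylor's theorem. The posterior mean of $\xi_i$ is zero unless an observation has fallen in cube $i$. The expectation of the right side is therefore at most $CnN^{-s-d}$. Taking $N^d$ to be roughly a large constant multiple of $n$ makes this less than $c'N^{-s}/2$. Summing over the $n$ predictions gives an average risk $\gtrsim nN^{-s}\asymp n^{1-s/d}$. $\square$

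The theorem also settles the corresponding estimation problem. Let
$$r_n(\delta)=\inf_{\hat p}\ \sup_{P\in\Theta_\delta}\ \sup_{\theta\in\Theta}E\int\log\frac{p_\theta}{\hat p}\,dP,$$
where $\hat p$ is a density estimate, not necessarily in $\Theta$, based on $n$ observations from $P$.

**COROLLARY 1.** *For the Hölder family and $0<\delta\le\infty$, we have $r_n(\delta)\asymp n^{-2s/(2s+d)}$ if $s>d/4$, and $r_n(\delta)\asymp n^{-s/(d-s)}$ if $s<d/4$.*

PROOF. We omit $\delta$ and write $R_n\asymp n^\gamma$. Averaging the predictive densities of a strategy and applying Jensen's inequality, as in [20], gives $r_{n-1}\le R_n/n$. This is the upper bound. Estimates can also be used as predictions, and $r_t$ is nonnegative and nonincreasing in $t$. So for $N\ge n$,
$$R_N\le\sum_{t<N}r_t\le Cn^\gamma+Nr_n.$$
Taking $N$ to be a large fixed multiple of $n$ gives $r_n\gtrsim n^{\gamma-1}$. $\square$

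**6.2. Families with larger risk.** Let $Y=[0,1]$ and $\beta>2$. For $j\ge1$, put $b_j=2^{-j/\beta}/2$ and $N_j=\lceil\exp(2^j)\rceil$. Choose distinct Rademacher functions $\chi_{j,i}$, for $j\ge1$ and $i\le N_j$. Let $\Theta^\beta$ consist of the uniform density and all the densities $1+b_j\chi_{j,i}$. Condition (1) holds with $B=2$.

The members of level $j$ are $b_j$ apart in $L_1$. All members of levels $j$ and higher are within $b_j$ of the uniform density in sup-norm. It follows that (6) holds with exponent $\beta$.

Given $n\ge2$, choose $j$ with $n\le2^j<2n$. Apply Lemma 1 with the uniform density as center, $i$ uniform on $\{1,\dots,N_j\}$, $m=\delta'\chi_{j,i}$ and $t_\theta=b_j\chi_{j,i}$. By orthogonality,
$$\mathcal E_n(\pi)\le\log(1+e^n/N_j)\le\log2.$$
Therefore
$$R_n(\delta)\ge n\delta'b_j-32nb_j^2-\log2\gtrsim n^{1-1/\beta}.$$
With part 2 of Theorem 2, this gives $R_n(\delta)\asymp n^{1-1/\beta}$ for $0<\delta<\infty$.

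PROOF OF THEOREM 2, PART 3. Put $\beta=1/(1-\gamma)$, which lies in $(2,\alpha]$. Let $\Theta$ be the union of $\Theta^\beta$ and the Hölder family with $d=1$, $s=1/\alpha$ and $B=2$. It satisfies (6) with exponent $\alpha$, and its risk is at least that of either part.

For the upper bound, note that $\Theta_\delta$ is contained in the corresponding set of either part, with $4(1+\delta)$ in place of $\delta$. Averaging good strategies for those two games costs at most $\log2$. The first part has risk of order $n^\gamma$. By Theorem 3, the second has risk of order $n^{\gamma(\alpha)}$, with an extra factor of at most $(\log n)^{4/3}$ when $\alpha=4$. $\square$

## 7. Discussion and open problems

With a correct model, the cumulative risk is determined by how many distributions the data can tell apart. With a wrong model it also depends on how easily the error in the model can be detected. The two examples of Section 6 show the difference. At a scale where the entropy is $k$, a Hölder family varies in about $k$ dimensions. A perturbation of size $a$ along these dimensions gives the statistician a gain of order $\min\{na^2,n^2a^4/k\}$, and the fourth power produces the threshold $\alpha=4$. The family of Section 6.2 spreads the same entropy over about $e^k$ dimensions, where the perturbations go unnoticed.

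Several questions remain. All our results assume (1), and Theorem 1 also requires finite $\delta$. A general formula for $R_n(\infty)$ is not known. Our bounds leave logarithmic gaps at $\alpha=2$ in Theorem 2 and at $s=d/4$ in Theorem 3. We have not described the passage from $R_n(0)$ to $R_n(\delta)$ when $\delta$ shrinks with $n$. It would also be useful to have efficiently computable strategies with the rates of Theorem 3.

## APPENDIX

PROOF OF LEMMA 2. For $P\in\mathcal A$, put $\bar P=(1-\rho)P_0+\rho P$. Define the averaging operator
$$TF=\rho F+(1-\rho)\int F\,dP_0,$$
and let $T^{(n)}$ apply it in each of $n$ coordinates. We first show that every $f$ on $Y^n$ that is bounded above and away from zero satisfies
$$\int\log T^{(n)}(f^2)\,dP^n\ge2\log\int f\,d\bar P^n.\tag{14}$$

Let $n=1$. By homogeneity we may assume that $\int f^2dP_0=1$. Put $u=f-1$ and $g=T(f^2)=1+\rho(2u+u^2)$. Direct expansion, using $1-\rho=\rho\sqrt\Lambda$ in the second line, gives
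$$\frac1g-1+2\rho u=\frac{\rho u^2(2\rho f+2\rho-1)}{g},$$
$$(1-\rho)g-\Lambda\rho(2\rho f+2\rho-1)=\rho(1-\rho)\big(f-\sqrt\Lambda\big)^2\ge0.$$
Hence $1/g-1+2\rho u\le(1-\rho)u^2/\Lambda$. Integrate this against $P$, using $P\le\Lambda P_0$ and $\int u^2dP_0=-2\int u\,dP_0$. The result is
$$\int(1-1/g)\,dP\ge2\rho\int u\,dP+2(1-\rho)\int u\,dP_0=2\left(\int f\,d\bar P-1\right).$$
Since $1-1/z\le\log z\le z-1$, this proves (14) for $n=1$.

For $n>1$, let $T_1$ denote $T$ acting on the first coordinate, and let $\tilde f(y_1)=\int f(y_1,\cdot)\,d\bar P^{n-1}$. For fixed $y_1$, the induction hypothesis and then Minkowski's integral inequality give
$$\int\log T^{(n)}(f^2)\,dP^{n-1}\ge2\log\int\sqrt{T_1(f^2)}\,d\bar P^{n-1}\ge\log T(\tilde f^2)(y_1).$$
Integrating over $y_1$ and applying the case $n=1$ to $\tilde f$ proves (14).

Now let $L_P=d\bar P^n/dP_0^n$. In $L_2(P_0^n)$, the inner product of $L_P$ and $L_{P'}$ is $(1+\rho^2\langle m_P,m_{P'}\rangle)^n$. So $V$ is the squared norm of the element $f^*$ of least norm in the closed convex hull of the $L_P$. This element has integral 1, which shows that $V\ge1$. It also has a version with values between $(1-\rho)^n$ and $\Lambda^n$.

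Minimality of the norm gives $\int f^*L_P\,dP_0^n\ge V$ for every $P\in\mathcal A$. Set $f=f^*/\sqrt V$ and $g=T^{(n)}(f^2)$. Since $T$ preserves integrals against $P_0$, we have $\int g\,dP_0^n=1$. Finally, (14) gives $\int\log g\,dP^n\ge2\log\sqrt V=\log V$. $\square$
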